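# THE PRICE OF FREEZING OPTIONS IN SEARCH ON A STOCHASTIC TREE

Claude

*Autonomous unpublished manuscript*

## Abstract

A path of feasible edges is sought from the root of a tree to one of its endpoints. Edges are costly to explore and are feasible independently of one another. If every endpoint pays the same prize and the searcher may quit, the index of Rothblum and Van der Heyden is the prize at which the search breaks even. Attaining it may require returning to branches that were set aside.

We ask how far the break-even prize can rise when every branch, once left, is frozen for good. The worst-case factor is $(1+o(1))\ln d$ over trees of depth at most $d$, and $(1+o(1))\ln\ln n$ over trees with at most $n$ edges. The upper bounds are met by an algorithm that prunes the tree and lists the remaining edges in a fixed depth-first order.

The common prize is essential. When prizes depend on the endpoint, the worst-case factor by which they must be raised to make up for freezing lies between $\Omega(d/\ln d)$ and $d+1$.

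**Key words:** Stochastic tree; Index policy; Depth-first search; Prophet inequality; R&D scheduling

## 0. Prologue

Rothblum and Van der Heyden [1995] model an R&D project as a rooted tree whose edges are phases, each with an exploration cost and a feasibility probability. The project succeeds when a path of feasible edges from the root to an endpoint is found. They assign to each edge an index, a ratio of expected cost to success probability, and prove that it is optimal always to explore an available edge of least index. This rule shelves options and later reactivates them. They contrast it with the managerial practice of "freezing" design options early, but do not measure what that practice loses. We do so here.

Table 1 shows what is at stake. A common phase, edge 1, opens two options, edges 2 and 5. Each option has a cheap and an expensive way of finishing.

| Edge | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
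|---|---|---|---|---|---|---|---|
| Immediate predecessor | none | 1 | 2 | 2 | 1 | 5 | 5 |
| Exploration cost | 27 | 1 | 1 | 10 | 1 | 1 | 10 |
| Feasibility probability | 1 | 1 | .5 | .5 | 1 | .5 | .5 |

*Table 1*

The index rule follows the sequence $(1,2,3,5,6,4,7)$ and spends 36 per unit of success probability. The project is therefore profitable when success is worth more than 36. This sequence leaves the first option after edge 3 and comes back for edge 4. A manager who cannot come back must either try edge 4 prematurely or give it up. Giving it up is better, and the break-even prize becomes $260/7\approx 37.14$.

For a prize between these two numbers, freezing wipes out the whole profit. So no positive fraction of the profit can be guaranteed, and the meaningful comparison is between the two break-even prizes. Their ratio is modest in the example. In a large tree, however, the same dilemma may arise at every node, and the question is how the losses accumulate.

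Unrestricted search is well understood. Denardo, Rothblum and Van der Heyden [2004] and Sethuraman and Tsitsiklis [2007] treat versions with rewards and quitting. Related index theorems are due to Weiss [1988], Keller and Oldale [2003], Boodaghians et al. [2020] and Zhang [2026]. An R&D model without returns to shelved subtrees appears in Granot and Zuckerman [1991]. Alpern and Lidbetter [2019] ask when depth-first search for a single hidden target is exactly optimal.

The closest quantitative results are prophet inequalities. A searcher who must accept or discard each of several independent alternatives before seeing the next can secure half of the unrestricted optimum (Krengel and Sucheston [1978], Samuel-Cahn [1984]). Kleinberg, Waggoner and Weyl [2016] extend this to costly inspection, and Bowers, Lindgren and Waggoner [2025] to alternatives that are themselves multi-stage decision processes. Farias and Madan [2011] study irrevocability in bandit problems. These results impose irrevocability at one level, between alternatives, and leave the search within an alternative unrestricted. Applied recursively, the factor one half is lost at every level. We know of no earlier upper or lower estimate of the growth of the break-even prize when freezing applies at all nodes at once.

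## 1. Introduction: The Model and the Main Result

A finite rooted directed tree $T$ is given. Edge $e$ has *exploration cost* $c_e\ge 0$ and is *feasible* with probability $p_e\in(0,1]$, independently of the other edges. An *endpoint* is a node with no outgoing edge, and a *leaf* is an edge that enters an endpoint. The *branch* of $e$ is the tree formed by $e$ and all its successors. The *depth* of $T$ is the largest number of edges on a directed path.

An unexplored edge is *available* if all its predecessors have been explored and found feasible. At each stage a *policy* uses the observations so far either to explore an available edge or to quit. The search *succeeds*, and ends, when a leaf is found feasible. If a policy has expected cost $C$ and success probability $P$, its *profit at prize* $x$ is $xP-C$. Randomization cannot improve the best profit, so there are effectively finitely many policies.

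A policy is *freezing* if, for every edge $e$, the stages at which it explores edges of the branch of $e$ are always consecutive. Such a policy may choose its order adaptively and may leave a branch unfinished. It may not return to a branch it has left.

Let $\pi_T(x)$ be the largest profit at prize $x$ over all policies, and $V_T(x)$ the largest over freezing policies. The *index* and the *freezing index* of $T$ are

$$I(T)=\max\{x:\pi_T(x)=0\},\qquad J(T)=\max\{x:V_T(x)=0\}.$$

Equivalently, they are the least values of $C/P$ over the two classes of policies with $P>0$. When $T$ is the branch of $e$, $I(T)$ is the index that Rothblum and Van der Heyden assign to $e$ (see Section 2).

Consider trees with positive costs and with probabilities in $(0,1)$. Let $K_{\rm depth}(d)$ be the supremum of $J(T)/I(T)$ over those of depth at most $d$. Let $K_{\rm size}(n)$ be the supremum over those with at most $n$ edges. Our main result, Theorem 5.4, is that

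$$K_{\rm depth}(d)=\ln d+O(\ln\ln d),\qquad K_{\rm size}(n)=\ln\ln n+O(\ln\ln\ln n).$$

The upper bound is not confined to the break-even point. Multiplying any prize by the stated factor lets a freezing policy earn at least what an unrestricted policy could earn before.

Section 2 collects recursions for $\pi_T$ and $V_T$. Section 3 introduces a valuation of trees and proves the main inequality for it. Section 4 turns the valuation into an algorithm and obtains the upper bound, and Section 5 constructs trees that match it. Unequal prizes are treated in Section 6. The example of the Prologue is solved in Section 7, and Section 8 concludes. Proofs that use standard techniques are placed in the Appendix.

## 2. Optimal Profits With and Without Freezing

Every tree can be built from the *trivial tree* $\circ$, a single node, by two operations. The *extension* $eT$ places a new edge $e$ above the root of $T$. The *merge* $A\vee B$ identifies the roots of two nontrivial trees. We write $x^+=\max\{x,0\}$ and put $\pi_\circ(x)=V_\circ(x)=x^+$.

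Define numbers $I_e\ge 0$ and random variables $Y_T\in[0,\infty]$ recursively as follows.

- $Y_\circ=0$ and $Y_{A\vee B}=\min\{Y_A,Y_B\}$.
- For an extension $eT$, $I_e$ is the largest solution $x$ of $p_e\,\mathbb E(x-Y_T)^+=c_e$.
- $Y_{eT}=\max\{I_e,Y_T\}$ if $e$ is feasible, and $Y_{eT}=\infty$ otherwise.

Let $F_T(x)=\Pr(Y_T\le x)$, a right-continuous step function.

The first lemma is a form of the index theorem and is not new. It rests on the accounting of Weber [1992]; see Kleinberg, Waggoner and Weyl [2016] and, for trees, Zhang [2026]. A short proof is included in the Appendix.

**Lemma 2.1.**

For every tree $T$ and real $x$, $\pi_T(x)=\mathbb E(x-Y_T)^+$.

Thus $\pi_T(x)=\int_0^xF_T(y)\,dy$ for $x\ge0$, and $\pi_T$ is convex with right derivative $F_T$. The definitions also give

$$F_{A\vee B}=F_A+F_B-F_AF_B \tag{2.1}$$

and

$$\pi_{eT}(x)=p_e\pi_T(x)-c_e,\qquad F_{eT}(x)=p_eF_T(x)\qquad\text{for }x\ge I_e. \tag{2.2}$$

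Both $\pi_{eT}$ and $F_{eT}$ vanish for $x<I_e$, so $I(eT)=I_e$.

The proof shows that $\pi_T(x)$ is attained by exploring an available edge of least index as long as that index is at most $x$. By Lemmas 4.3 and 5.2 of Rothblum and Van der Heyden [1995] and induction, their continuation-sequence of $e$ is this policy on the tree below $e$, with $x$ equal to their index of $e$. Their index therefore solves the equation defining $I_e$. This identification is not needed in our proofs.

The second lemma, also proved in the Appendix, concerns freezing policies.

**Lemma 2.2.**

a) $V_T$ is nonnegative, nondecreasing and 1-Lipschitz. In particular, $u+V_T(x-u)$ is nondecreasing in $u$.

b) $V_{eT}(x)=(p_eV_T(x)-c_e)^+$.

c) For nontrivial $T$, $V_T(x)$ is the maximum of $u_m$ over all enumerations $B_1,\dots,B_m$ of the branches at the root, where $u_0=0$ and $u_i=u_{i-1}+V_{B_i}(x-u_{i-1})$.

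d) $V_{A\vee B}(x)\le V_A(x)+V_B(x)$.

e) $V_{A\vee B}(x)\ge u+V_A(x-u)$ whenever $u\le V_B(x)$.

Our upper bound depends on the tree only through its *rank* $\sigma(T)$, which is the Horton–Strahler number counted from zero. Put $\sigma(\circ)=0$ and $\sigma(eT)=\sigma(T)$. If the root has two or more branches, of ranks $\sigma_1\ge\sigma_2\ge\cdots$, put $\sigma(T)=\max\{\sigma_1,\sigma_2+1\}$.

By induction, a tree of rank $\sigma$ has depth at least $\sigma$ and at least $2^\sigma$ endpoints. A tree of depth $d$ with $n\ge1$ edges therefore satisfies

$$\sigma(T)\le\min\{d,\log_2n\}. \tag{2.3}$$

If the root has two or more branches, let $B$ be one of least rank and let $A$ consist of the others. This *standard split* satisfies

$$T=A\vee B,\qquad \sigma(A)\le\sigma(T),\qquad\sigma(B)\le\sigma(T)-1. \tag{2.4}$$

## 3. A Valuation of Trees

The index policy with cutoff $x$ earns $\pi_T(x)+(z-x)F_T(x)$ at prize $z$. Our valuation replaces the margin $z-x$ in this expression by a convex function of it. The function is chosen so that the valuation loses almost nothing when the two parts of a merge must be searched one after the other.

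Fix $\kappa\ge2$ and define $\varepsilon$ by

$$\frac1\varepsilon=1+\int_1^\kappa\frac{\exp(t-1)}{t}\,dt .$$

Bounding the denominator in the integral by $\kappa$ gives

$$\varepsilon\le\kappa\exp(1-\kappa). \tag{3.1}$$

Define $\varphi$ on $(-\infty,1]$ by $\varphi(s)=s$ for $s\le\varepsilon$, and on $[\varepsilon,1]$ by the parametrization

$$s=\varepsilon\Big(1+\int_1^t\frac{\exp(u-1)}{u}\,du\Big),\qquad \varphi(s)=\varepsilon\exp(t-1),\qquad 1\le t\le\kappa .$$

On $[\varepsilon,1]$ we have $\varphi'(s)=t$ and $ds/\varphi(s)=dt/t$. Hence $\varphi$ is convex and continuously differentiable, $1\le\varphi'\le\kappa$, and

$$\int_s^1\frac{du}{\varphi(u)}=\ln\frac{\kappa}{\varphi'(s)}\qquad\text{for }\varepsilon\le s\le1. \tag{3.2}$$

For $z\le1$ and $x\ge0$ put

$$G_T(z,x)=\pi_T(x)+\varphi(z-x)F_T(x),\qquad \Phi_T(z)=\sup_{x\ge0}\,G_T(z,x)^+ .$$

We call $\Phi_T$ the *valuation* of $T$. It is nondecreasing, and the choice $x=z$ shows that $\Phi_T(z)\ge\pi_T(z)$ for $0\le z\le1$.

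The first lemma says that a maximizing cutoff has a success probability that is large relative to the valuation.

**Lemma 3.1.**

Suppose that $m=\Phi_T(z)>0$. Then $z>0$, and $m=G_T(z,x)$ for some $x\in[0,z]$. For this $x$, with $s=z-x$, we have $F_T(x)>0$ and

$$\frac{\varphi'(s)}{\kappa}\cdot\frac{m}{F_T(x)}\ \le\ \begin{cases}\varphi(s)&\text{if }s\ge\varepsilon,\\ \varepsilon&\text{if }s<\varepsilon.\end{cases} \tag{3.3}$$

**Proof.**

We drop the subscript $T$. For $x\ge z$, convexity gives $G(z,x)=\pi(x)+(z-x)F(x)\le\pi(z)$. As $\pi$ vanishes on $(-\infty,0]$, we must have $z>0$. As $\pi(z)=G(z,z)$, the supremum may be taken over $[0,z]$. On this interval $G(z,\cdot)$ is upper semicontinuous, so a maximizer $x$ exists. Also $F(x)>0$, for otherwise $G(z,x)=0$.

Let $h(y)=m-\pi(y)$, so that $h(0)=m$. For almost every $y\in[0,z)$, the inequality $G(z,y)\le m$ reads
$$h'(y)=-F(y)\ge-h(y)/\varphi(z-y).$$
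Hence $h(y)\exp\big(\int_0^y dt/\varphi(z-t)\big)$ is nondecreasing on $[0,z)$. By (3.2) and $z\le1$,

$$h(y)\ge m\,\varphi'(z-y)/\kappa\qquad\text{for }0\le y\le z-\varepsilon. \tag{3.4}$$

If $s\ge\varepsilon$, take $y=x$ in (3.4) and use $h(x)=\varphi(s)F(x)$.

If $s<\varepsilon$, then $\varphi(s)=s$ and $\varphi'(s)=1$. Take $y=(z-\varepsilon)^+\le x$. Then $h(y)\ge m/\kappa$, either by (3.4) or because $y=0$. On the other hand,
$$h(y)=\pi(x)-\pi(y)+sF(x)\le(z-y)F(x)\le\varepsilon F(x).$$
This proves the second case of (3.3). ‖

We next determine how the valuation behaves under the two operations.

**Lemma 3.2.**

For $z\le1$, $\Phi_\circ(z)\le\kappa z^+$ and $\Phi_{eT}(z)\le(p_e\Phi_T(z)-c_e)^+$.

**Proof.**

Since $\varphi(0)=0$ and $1\le\varphi'\le\kappa$, we have $G_\circ(z,x)=x+\varphi(z-x)\le\varphi(z)\le\kappa z^+$. By (2.2), $G_{eT}(z,x)$ equals $p_eG_T(z,x)-c_e$ for $x\ge I_e$, and it equals zero for $x<I_e$. ‖

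In the next lemma, the two terms of the maximum correspond to searching $A$ before $B$ and to searching $B$ before $A$. The only loss is a shift of $2\varepsilon$ in the argument, and it is charged to $B$ alone.

**Lemma 3.3.**

Let $z\le1-2\varepsilon$, $\alpha=\Phi_A(z)$ and $\beta=\Phi_B(z+2\varepsilon)$. Then

$$\Phi_{A\vee B}(z)\le\max\big\{\beta+\Phi_A(z-\beta/\kappa),\ \ \alpha+\Phi_B(z+2\varepsilon-\alpha/\kappa)\big\}. \tag{3.5}$$

**Proof.**

Let $m$ and $\mu$ denote the left and right sides of (3.5). As $\mu\ge0$, we may assume that $m>0$. Take $x$ and $s$ from Lemma 3.1, applied to $A\vee B$, and write

$$a=\varphi(s)\ge0,\qquad\theta=\varphi'(s)/\kappa\le1,\qquad f=F_A(x),\qquad g=F_B(x),$$
$$w_A=\pi_A(x)+af,\qquad w_B=\pi_B(x)+ag .$$

Evaluate the valuations of $A$ and $B$ at this same cutoff $x$ and bound $\varphi$ below by its tangent at $s$. For every real $t\le1-z$ we get

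$$\Phi_A(z+t)\ge w_A+\kappa\theta ft,\qquad\Phi_B(z+t)\ge w_B+\kappa\theta gt .$$

In particular, $\alpha\ge w_A$ and $\beta\ge w_B+2\kappa\theta\varepsilon g$. The first term of the maximum is therefore at least
$$w_A+(1-\theta f)\beta\ \ge\ w_A+(1-\theta f)(w_B+2\kappa\theta\varepsilon g).$$
The second is at least
$$w_B+2\kappa\theta\varepsilon g+(1-\theta g)\alpha\ \ge\ w_B+2\kappa\theta\varepsilon g+(1-\theta g)w_A.$$
Consequently,

$$\mu\ge w_A+w_B-\theta\min\{fw_B,\,gw_A\}+2\kappa\theta(1-\theta)\varepsilon g. \tag{3.6}$$

Put $\pi=\pi_{A\vee B}(x)$, $F=F_{A\vee B}(x)>0$ and $Q=\int_0^xF_A(y)F_B(y)\,dy\ge0$. By (2.1), $F=f+g-fg$ and $\pi=\pi_A(x)+\pi_B(x)-Q$. Since $m=\pi+aF$,

$$w_A+w_B=\pi+Q+a(f+g)=m+Q+afg. \tag{3.7}$$

The minimum in (3.6) is at most the average of its two entries with weights $g/(f+g)$ and $f/(f+g)$. Using $F\le f+g$ and $fg\le f+g$, we obtain

$$\min\{fw_B,gw_A\}\le\frac{fg\,(w_A+w_B)}{f+g}\le fg\Big(\frac\pi F+a\Big)+Q=fg\,\frac mF+Q. \tag{3.8}$$

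Substituting (3.7) and (3.8) into (3.6), and discarding the term $(1-\theta)Q\ge0$, gives

$$\mu-m\ \ge\ fg\Big(a-\frac{\theta m}{F}\Big)+2\kappa\theta(1-\theta)\varepsilon g .$$

If $s\ge\varepsilon$, both terms on the right are nonnegative, the first by (3.3). If $s<\varepsilon$, then $\theta=1/\kappa\le1/2$, and (3.3) shows that the right side is at least $-fg\varepsilon+\varepsilon g\ge0$. ‖

## 4. The Freezing Algorithm

Consider a sequence of distinct edges in which every edge comes after all its predecessors. It defines a policy: explore the edges in order, skip those that are not available, and quit if the list runs out. This policy is freezing if the listed edges of each branch are consecutive. The following recursive algorithm produces such a sequence.

**The Freezing Algorithm**

The input is a tree $T$ and a prize $R\le\kappa$. The output is an edge-sequence $\mathcal S(T,R)$.

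*Step 1: Pruning*

Set $z\leftarrow R/\kappa-2\varepsilon\sigma(T)$. If $T$ is trivial or $\Phi_T(z)=0$, return the empty sequence.

*Step 2: One branch at the root*

If $T=eT'$, return $(e,\mathcal S(T',R))$.

*Step 3: Several branches at the root*

Let $T=A\vee B$ be the standard split. Set $\alpha\leftarrow\Phi_A(z)$ and $\beta\leftarrow\Phi_B(z+2\varepsilon)$.

If the first term attains the maximum in (3.5), return $(\mathcal S(A,R-\beta),\ \mathcal S(B,R))$.

Otherwise, return $(\mathcal S(B,R-\alpha),\ \mathcal S(A,R))$.

In Step 3 we have $\sigma(T)\ge1$, so $z\le1-2\varepsilon$ and all the valuations are defined.

**Lemma 4.1.**

Let $T$ be nontrivial and $R\le\kappa$. Then $\mathcal S(T,R)$ defines a freezing policy whose profit at prize $R$ is at least $\Phi_T(R/\kappa-2\varepsilon\sigma(T))$.

**Proof.**

The listed edges of each branch are consecutive by construction. We prove the bound by induction on the number of edges. It is immediate if the algorithm returns in Step 1.

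If it returns in Step 2, then $\Phi_T(z)>0$. So $z>0$, and Lemma 3.2 gives $\Phi_T(z)\le p_e\Phi_{T'}(z)-c_e$. Once $e$ is found feasible, the policy goes on to earn at least $\Phi_{T'}(z)$. For nontrivial $T'$ this is the induction hypothesis, as $\sigma(T')=\sigma(T)$. For trivial $T'$ the policy earns $R=\kappa z\ge\Phi_\circ(z)$.

Suppose that Step 3 returns its first alternative. By (2.4), the monotonicity of valuations and the induction hypothesis, $\mathcal S(B,R)$ has profit at least $\beta$ at prize $R$. For the same reasons, the cost $C$ and success probability $P$ of $\mathcal S(A,R-\beta)$ satisfy $(R-\beta)P-C\ge\Phi_A(z-\beta/\kappa)$. By independence, the profit of the combined sequence is at least

$$RP-C+(1-P)\beta\ \ge\ \beta+\Phi_A(z-\beta/\kappa)\ \ge\ \Phi_T(z),$$

where the last inequality is Lemma 3.3. For the second alternative, the same argument gives a profit of at least $\alpha+\Phi_B(z+2\varepsilon-\alpha/\kappa)\ge\Phi_T(z)$. ‖

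**Theorem 4.2.**

Let $T$ be a nontrivial tree of rank at most $\sigma$. Let $\kappa\ge2$ satisfy $2\sigma\kappa\exp(1-\kappa)<1$, and put

$$K=\frac{\kappa}{1-2\sigma\kappa\exp(1-\kappa)} .$$

Then $V_T(Kx)\ge\pi_T(x)$ for every $x>0$. In particular, $J(T)\le K\,I(T)$.

**Proof.**

Multiplying all costs and prizes by a positive constant multiplies all profits by that constant. We may therefore assume that $x=\kappa/K$. By (3.1), $x\le1-2\varepsilon\sigma(T)$. Lemma 4.1 with $R=\kappa=Kx$ now gives
$$V_T(Kx)\ge\Phi_T(1-2\varepsilon\sigma(T))\ge\Phi_T(x)\ge\pi_T(x).$$
For every $x>I(T)$ it follows that $V_T(Kx)>0$, that is, $J(T)<Kx$. ‖

The algorithm is efficient. On a tree with $n$ edges it makes $O(n)$ calls. Each function $F$ that occurs has at most $n$ jumps and is obtained from (2.1) or (2.2) in $O(n)$ operations. Between jumps, $G(z,\cdot)$ has derivative $(1-\varphi')F\le0$, so only the jump points need be examined to compute a valuation. The total work is $O(n^2)$ arithmetic operations and evaluations of $\varphi$.

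## 5. Construction of Trees on Which Freezing Is Costly

We start from a tree with some ratio $J/I$ and build one with a slightly larger ratio. Copies of the old tree are attached to a costless binary tree, with a discount on their costs that grows with the depth of attachment. An unrestricted searcher can look for the deepest reachable copy first. A freezing searcher must accept or give up discounts along the way, and gains much less from them. We then charge an entry cost equal to the unrestricted searcher's gain.

The mechanism is the classical gap between the expected maximum of a martingale and its value under optimal stopping (Hill and Kertz [1983]). It reaches trees through the random walk that encodes the depth-first traversal of a branching process (see Le Gall [2005]). A nearly critical binary tree was used to prove a different gap, between adaptive and nonadaptive testing, by Hellerstein et al. [2022].

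Fix an integer $N\ge1$ and numbers $\delta,\eta\in(0,1)$. Put

$$\rho=1+\delta,\qquad p=\frac1{2\rho},\qquad b_j=(1-\eta)\rho^j-2 .$$

The *skeleton* is the complete binary tree of depth $N$ in which every edge has cost zero and feasibility probability $p$. Given nontrivial trees $T_0,\dots,T_N$, form the tree $U$ by attaching to each skeleton node of depth $j$ its own independent copy of $T_j$, rooted at that node.

**Lemma 5.1.**

Suppose that $h>0$ and $x_0$ satisfy $V_{T_j}(x_0-u)\le(h(b_j+1)-u)^+$ for all $j$ and all $u\ge0$. Then

$$V_U(x_0)\le h\big[4\delta+N\exp(-\eta^2/\delta)\big].$$

**Proof.**

Let $U_j$ be the subtree of $U$ rooted at a skeleton node of depth $j$. Let $w_j=4\delta h\rho^j$, so that $pw_{j+1}=w_j/2$. Define $\Delta_{N+1}=0$ and

$$\Delta_j(u)=(h(b_j+1)-u)^++p\Delta_{j+1}(u)+p\Delta_{j+1}(u+w_j/2). \tag{5.1}$$

We show by backward induction that

$$V_{U_j}(x_0-u)\le w_j+\Delta_j(u)\qquad\text{for all }u\ge0. \tag{5.2}$$

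For $j=N$ this follows from the hypothesis. For $j<N$, the tree $U_j$ is the merge of $T_j$ and two identical skeleton branches. By Lemma 2.2(b) and the induction hypothesis, the freezing profit of either branch at prize $x_0-u$ is

$$W(u)=pV_{U_{j+1}}(x_0-u)\le w_j/2+p\Delta_{j+1}(u).$$

Denote the right side by $v$, and note that $v\ge w_j/2$. By parts (c) and (a) of Lemma 2.2, the merge of the two branches has freezing profit

$$\begin{aligned}W(u)+W(u+W(u))&\le v+W(u+v)\le v+W(u+w_j/2)\\&\le w_j+p\Delta_{j+1}(u)+p\Delta_{j+1}(u+w_j/2).\end{aligned}$$

Adding $T_j$ and applying Lemma 2.2(d) proves (5.2).

Now let $\xi_0,\xi_1,\dots$ be independent and uniform on $\{0,1\}$, and put $X_j=\sum_{i<j}\xi_iw_i/2$. Since $2p=1/\rho$, unrolling (5.1) gives

$$\Delta_0(0)=\sum_{j=0}^N\rho^{-j}\,\mathbb E\big(h(b_j+1)-X_j\big)^+ . \tag{5.3}$$

The term with $j=0$ vanishes, because $b_0+1=-\eta$. For $j\ge1$,

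$$\mathbb EX_j=h(\rho^j-1)=h(b_j+1)+\eta h\rho^j,\qquad\sum_{i<j}(w_i/2)^2\le\frac{4\delta^2h^2\rho^{2j}}{\rho^2-1}\le2\delta h^2\rho^{2j}.$$

Hoeffding's [1963] inequality states that a sum of independent variables with ranges of lengths $l_i$ falls at least $t>0$ below its mean with probability at most $\exp(-2t^2/\sum l_i^2)$. So $\Pr(X_j\le h(b_j+1))\le\exp(-\eta^2/\delta)$.

The positive part in the $j$-th term of (5.3) never exceeds $h\rho^j$. Hence $\Delta_0(0)\le Nh\exp(-\eta^2/\delta)$, and the lemma follows from (5.2) with $j=0$ and $u=0$. ‖

Let $H$ be the largest depth of a skeleton node that is joined to the root by feasible edges. The next lemma is a version of Kolmogorov's survival estimate for branching processes. Its proof is in the Appendix.

**Lemma 5.2.**

Let $M=1/(4\delta)+1+\ln(N+1)$. Then $\Pr(H\ge j)\ge\rho^{-j}/M$ for $0\le j\le N$. Further, if $0\le\ell\le N$ and $b_\ell\ge0$, then

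$$\mathbb E\,b_H^+\ge\frac{(N-\ell)\,\delta\,(1-\eta)}{\rho M}.$$

For the rest of this section, $k$ is a sufficiently large integer and

$$\eta=1/k,\qquad\delta=1/k^3,\qquad\ell=k^3,\qquad N=(k+6)k^3,\qquad\gamma=\exp(-k-6).$$

As $k$ grows, $\rho^\ell$ tends to $\exp(1)$ from below, so $b_\ell\ge0$. Also $M\le(1+\eta)/(4\delta)$ and $(N-\ell)\delta=k(1+5\eta)$. Comparing first-order terms in $\eta$ shows that $(1+5\eta)(1-\eta)^2\ge(1+\eta)^2\rho$. Lemma 5.2 therefore yields

$$(1-\eta)\,\mathbb E\,b_H^+\ge4\delta k(1+\eta),\qquad(1-\eta)\Pr(H\ge\ell)\ge\delta. \tag{5.4}$$

Moreover,

$$N\exp(-\eta^2/\delta)=N\exp(-k)\le4\delta\eta. \tag{5.5}$$

Call a nontrivial tree $T$ *$K$-hard* if $F_T(1)\ge1-\eta$ and $V_T(K)=0$. Such a tree has $I(T)\le1$ and $J(T)\ge K$.

**Lemma 5.3.**

Let $1\le K\le k$, and let $T$ be a $K$-hard tree of depth $d$ with $n$ edges. Then there is a $(1+\gamma)K$-hard tree of depth at most $d+N+1$ with at most $4^Nn$ edges.

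**Proof.**

Let $T_j$ be $T$ with all costs multiplied by $\lambda_j=1-\gamma b_j$. These factors are positive, since $b_j<\rho^N\le\exp(k+6)$. By scaling, $F_{T_j}(\lambda_j)\ge1-\eta$ and $V_{T_j}(\lambda_jK)=0$. Form $U$ from these trees, and put $h=\gamma K$ and $x_0=(1+\gamma)K$.

We first bound the freezing profit. By Lemma 2.2(a),
$$V_{T_j}(x_0-u)\le(x_0-u-\lambda_jK)^+=(h(b_j+1)-u)^+ .$$
Lemma 5.1 and (5.5) give

$$V_U(x_0)\le4\delta\gamma K(1+\eta). \tag{5.6}$$

We next bound the unrestricted profit. The index of a costless edge is the least possible value of the variable $Y$ of the tree below it. Such an edge, when feasible, thus passes $Y$ on unchanged. It follows that $Y_U$ is the minimum of $Y$ over the copies attached to reachable skeleton nodes.

Condition on the states of the skeleton edges and choose a reachable node of depth $H$. The copy attached there has $Y\le1-\gamma b_H$ with probability at least $1-\eta$. By Lemma 2.1, (5.4), (5.6) and $K\le k$,

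$$\pi_U(1)\ge(1-\eta)\gamma\,\mathbb E\,b_H^+\ge4\delta\gamma k(1+\eta)\ge V_U(x_0),$$

and also $F_U(1)\ge(1-\eta)\Pr(H\ge\ell)\ge\delta$.

Extend $U$ by an edge $e$ with $p_e=1/2$ and $c_e=\pi_U(1)/2>0$. Then $I_e=1$, so $F_{eU}(1)\ge\delta/2$ by (2.2). Lemma 2.2(b) gives $V_{eU}(x_0)=0$.

Finally, let $T^*$ be the merge of $k^4$ independent copies of $eU$. By Lemma 2.2(d), $V_{T^*}(x_0)=0$. By (2.1), $F_{T^*}(1)\ge1-\exp(-k/2)\ge1-\eta$. The depth of $T^*$ is at most $d+N+1$, and it has at most $k^42^{N+1}(n+1)\le4^Nn$ edges. ‖

We can now prove the main result.

**Theorem 5.4.**

For all sufficiently large $d$ and $n$,

$$\ln d-5\ln\ln d\ \le\ K_{\rm depth}(d)\ \le\ \ln d+3\ln\ln d,$$

$$\ln\ln n-5\ln\ln\ln n\ \le\ K_{\rm size}(n)\ \le\ \ln\ln n+3\ln\ln\ln n .$$

**Proof.**

Let $D$ stand for $d$ in the first assertion and for $\ln n$ in the second.

For the upper bounds, (2.3) shows that the trees in question have rank at most $2D$. Apply Theorem 4.2 with $\sigma=2D$ and $\kappa=\ln D+2\ln\ln D$. Then $2\sigma\kappa\exp(1-\kappa)=O(1/\ln D)$, so $K=\kappa+O(1)$.

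For the lower bounds, let $k=\lceil\ln D-5\ln\ln D\rceil+1$. The tree consisting of $k$ leaves at the root, each with $c_e=p_e=1/2$, is 1-hard. Apply Lemma 5.3 repeatedly until the tree is $K$-hard for some $K\ge k$. The number of rounds is
$$t=\lceil\ln k/\ln(1+\gamma)\rceil\le2\exp(k+6)\ln k .$$
The final tree has depth at most $1+t(N+1)$, and the logarithm of its number of edges is at most $\ln k+tN\ln4$. Both quantities are
$$O\big(\exp(k)\,k^4\ln k\big)=O(D\ln\ln D/\ln D),$$
and so they are at most $D$ when $D$ is large.

This tree has $I\le1$ and $J\ge k$, and all its probabilities lie in $(0,1)$. It remains to replace its zero costs by a small positive number. Doing so does not decrease $J$. It changes $I$ continuously, because $I$ is the minimum of finitely many ratios $C/P$, each linear in the costs. A small enough perturbation therefore leaves $J/I\ge k-1\ge\ln D-5\ln\ln D$. ‖

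## 6. Extensions

Suppose now that each endpoint $v$ carries its own prize $a_v\ge0$, collected if the search succeeds there. Say that a factor $K$ *compensates for freezing* if the best freezing profit with prizes $Ka_v$ is at least the best unrestricted profit with prizes $a_v$. For equal prizes, Theorem 4.2 shows that a factor $(1+o(1))\ln d$ compensates. For unequal prizes, a much larger factor may be needed.

**Theorem 6.1.**

With endpoint-dependent prizes, the factor $\sigma(T)+1$ always compensates for freezing, and it is at most $d+1$ on a tree of depth $d$. For every large $d$ there is a tree of depth $d$, with zero costs, on which every compensating factor is $\Omega(d/\ln d)$.

**Proof.**

Redefine $\pi_T(x)$ as the best profit with prizes $a_v+x$, and $V_T(x)$ as the best freezing profit with prizes $Ka_v+x$. On a trivial tree, each is the positive part of its prize. Lemma 2.2 holds with the same proof, once $C$ is read as expected cost net of the endpoint-dependent part of the prize. So does Lemma 5.1, whose proof uses no other property of $V$.

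The function $\pi_T$ is 1-Lipschitz and satisfies $\pi_{eT}=(p_e\pi_T-c_e)^+$. Further, $\pi_{A\vee B}\le\pi_A+\pi_B$. Indeed, a policy on $A\vee B$ induces a randomized policy on each part by simulating the other, and its profit is the sum of their profits.

We claim that for all real $x$ and all integers $j$ with $\sigma(T)\le j\le K-1$,

$$V_T(Kx)\ge\frac K{j+1}\,\pi_T(x).$$

This holds for trivial trees, and extension preserves it because $K/(j+1)\ge1$. For a standard split $T=A\vee B$ we have $j\ge1$, and induction gives $u\equiv K\pi_B(x)/j\le V_B(Kx)$. By Lemma 2.2(e) and induction,

$$V_T(Kx)\ge u+\frac K{j+1}\,\pi_A(x-u/K)\ge u+\frac{K\pi_A(x)-u}{j+1}=\frac{K\,[\pi_A(x)+\pi_B(x)]}{j+1}.$$

This proves the claim. Taking $x=0$ and $j=\sigma(T)=K-1$ gives the first assertion.

For the second, use the skeleton with $N=d-1$, $\eta=1/2$ and $\delta=1/(8\ln N)$. Let $T_j$ be a single costless leaf that is surely feasible and carries the prize $b_j^+$. For $K=1$, Lemma 5.1 with $x_0=0$ and $h=1$ bounds the freezing profit by $4\delta+1/N=O(1/\ln N)$.

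An unrestricted searcher can explore the skeleton first and then collect $b_H^+$. In Lemma 5.2 we have $M=O(\ln N)$ and may take $\ell=O(\ln N)$, so $\mathbb E\,b_H^+=\Omega(N/\ln^2N)$. As there are no costs, multiplying the prizes by $K$ multiplies the freezing profit by $K$. Compensation thus requires $K=\Omega(N/\ln N)$. ‖

## 7. An Example

We return to Table 1. The leaves have indices $I_3=I_6=2$ and $I_4=I_7=20$, which give $I_2=I_5=4$. Let $B$ and $B'$ be the branches of edges 2 and 5. Within either one the index policy is freezing, so

$$\pi_B(x)=V_B(x)=\tfrac12(x-4)^++\tfrac14(x-20)^+ .$$

For unrestricted search, (2.1) gives

$$\pi_{B\vee B'}(x)=\tfrac34(x-4)^++\tfrac3{16}(x-20)^+ .$$

This equals 27, the cost of edge 1, at $x=36$. Hence $I(T)=36$.

For freezing search, let $20\le x\le52$ and $u=V_{B'}(x)=(3x-28)/4$. Then $12\le x-u\le20$, and Lemma 2.2(c) gives

$$V_{B\vee B'}(x)=u+\tfrac12(x-u-4)=(7x-44)/8 .$$

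This equals 27 at $x=260/7$. Hence $J(T)=260/7$. Table 2 compares the three courses of action described in the Prologue.

| Sequence | Edge 4 is | Freezing | $C$ | $P$ | $C/P$ |
|---|---|---|---|---|---|
| $(1,2,3,5,6,4,7)$ | shelved | no | 33.75 | 15/16 | 36.00 |
| $(1,2,3,5,6,7)$ | given up | yes | 32.50 | 7/8 | 37.14 |
| $(1,2,3,4,5,6,7)$ | tried at once | yes | 35.75 | 15/16 | 38.13 |

*Table 2*

## 8. Conclusions and Discussion

We have determined, up to lower-order terms, how much the break-even prize of a stochastic tree can rise when options cannot be reactivated. No constant bounds the ratio, which supports the reservation of Rothblum and Van der Heyden about freezing. Yet when all successful outcomes are worth the same, the ratio grows only as $\ln\ln n$, and a large ratio requires a tree of doubly exponential size. For instance, a tree with at most $10^9$ edges has rank at most 29, and Theorem 4.2 with $\kappa=10$ gives a factor below 11. When outcomes differ in value, Theorem 6.1 shows that keeping options open can matter far more.

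Three questions remain open here. The second-order term in Theorem 5.4 is not determined. The two bounds in Theorem 6.1 differ by a factor of order $\ln d$. Finally, the Freezing Algorithm meets the worst-case bound but need not find the best freezing policy for a given tree, and we do not know the complexity of computing $J(T)$ exactly.

## Appendix

**Proof of Lemma 2.1.**

The assertion is immediate if $T$ is trivial or $x<0$, so assume otherwise. During a search, let $Z$ be the minimum of $x$ and the variables $Y$ of the branches of all available edges. After a success, let $Z=0$. Initially $Z=\min\{x,Y_T\}$.

Suppose that $e$ is explored. Let $y_e$ be the variable $Y$ of the tree below $e$, and let $Z'$ be the minimum defining $Z$ with the branch of $e$ omitted. If $e$ is infeasible, $Z$ does not change. If $e$ is feasible, $Z$ moves from $\min\{Z',\max\{I_e,y_e\}\}$ to $\min\{Z',y_e\}$. The decrease is at most $(I_e-y_e)^+$, with equality when $I_e\le Z'$.

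The event that $e$ is explored is independent of the states of the edges in its branch. By the definition of $I_e$, the expected cost of the policy is therefore

$$C=\mathbb E\sum_{e\text{ explored and feasible}}(I_e-y_e)^+ .$$

The final value of $Z$ is zero after a success and at most $x$ otherwise. Hence $C\ge\mathbb E\min\{x,Y_T\}-x(1-P)$, which is the inequality $xP-C\le\mathbb E(x-Y_T)^+$.

Now consider the policy that explores an available edge of least index while that index is at most $x$, and then quits. The variable $Y$ of a branch is never less than the index of its first edge. So $I_e\le Z'$ at every stage, and $Z=x$ when the policy quits. All the inequalities above then hold with equality. ‖

**Proof of Lemma 2.2.**

The function $V_T$ is a maximum of functions $xP-C$ with $0\le P\le1$, among them the zero function. This gives (a). A freezing policy on $eT$ either quits at once, or explores $e$ and, if $e$ is feasible, continues with a freezing policy on $T$. This gives (b).

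For (e), run on $A$ a freezing policy that is optimal at prize $x-u$, with cost $C$ and success probability $P$. If it does not succeed, run on $B$ one that is optimal at prize $x$. The combined policy is freezing, and its profit is at least $xP-C+(1-P)u=u+V_A(x-u)$.

For (c), the case of one branch is immediate, so suppose there are several. A freezing policy that does not quit at once starts in some branch $B$ and follows a freezing policy there, say with parameters $C$ and $P$. After leaving $B$ it is confined to the other branches, whose states are independent of what it has seen. If $u$ is their optimal freezing profit at prize $x$, the total profit is at most
$$xP-C+(1-P)u\le u+V_B(x-u).$$
By (e), this bound is attained for each choice of $B$. Induction on the number of branches, together with the monotonicity in (a), proves (c).

For (d), take an optimal enumeration of the branches of $A\vee B$. The increments $u_i-u_{i-1}$ are nonnegative. Let $u_i^A$ be the sum of those among the first $i$ increments that come from branches of $A$. If $B_i$ belongs to $A$, then $u_{i-1}^A\le u_{i-1}$ implies that
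$$u_i^A\le u_{i-1}^A+V_{B_i}(x-u_{i-1}^A).$$
By (a) and induction, $u_m^A$ is at most the value of the induced enumeration of the branches of $A$. By (c), that value is at most $V_A(x)$. The remaining increments sum to at most $V_B(x)$ in the same way. ‖

**Proof of Lemma 5.2.**

Let $q_j=\Pr(H\ge j)$. Then $q_0=1$ and $q_{j+1}=1-(1-pq_j)^2$ for $j<N$. With $p=1/(2\rho)$ this becomes

$$\frac1{q_{j+1}}=\frac\rho{q_j}+\frac1{4-q_j/\rho}.$$

The last term lies between $1/4$ and $1/4+q_j/12$. The lower estimate gives $q_j\le4/(j+4)$. The upper estimate then gives

$$\frac{\rho^{-j}}{q_j}=1+\sum_{i<j}\frac{\rho^{-i-1}}{4-q_i/\rho}\le1+\frac1{4\delta}+\sum_{i<j}\frac1{3(i+4)}\le M,$$

which is the first assertion.

If $b_\ell\ge0$, then $b_H^+\ge\sum_{j=\ell+1}^N(b_j-b_{j-1})\mathbf 1\{H\ge j\}$. Since $b_j-b_{j-1}=(1-\eta)\delta\rho^{j-1}$, taking expectations gives the second assertion. ‖
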